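# Sobolev Self-Dual Frames of Growing Order, Powers of the Volterra Operator, and Sums of Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error bound for $r$-th-order Sigma-Delta quantization with a Sobolev self-dual frame in $\mathbb R^d$ is governed by the $d$-th smallest singular value of $D^r$, where $D$ is the $N\times N$ difference matrix. Root-exponential accuracy requires $r$ to grow, and we ask how this singular value behaves when it does. For the Volterra operator $V$, the continuous model of $D^{-1}$, we determine every singular value of every power up to an absolute constant factor: $1/\sigma_j(V^r)$ is comparable to $r!$ times the number of points of $\mathbb Z^{2r}$ with squared length less than $j$. An equivalent theta function formula has relative error $O(1/j)$ for $j=O(r)$. For the matrix $D^r$ we deduce $r$-th root asymptotics when $r\to\infty$ and $r+d=o(N)$. For $d=O(\sqrt N)$, this gives the exact exponent of the best error guarantee that follows from a state bound of size $(\gamma r)^r$, over all frames with vectors of norm at most one and all duals.

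## I. Introduction

A vector $x\in\mathbb R^d$ can be digitized by computing a redundant expansion $y=Ex$, with $E\in\mathbb R^{N\times d}$, and replacing $y$ by a vector $\tilde y$ with entries in a small alphabet. A stable $\Sigma\Delta$ scheme of order $r$ chooses $\tilde y$ so that $y-\tilde y=D^ru$ with a bounded state vector $u$. Here $D$ has $1$ on the diagonal, $-1$ on the subdiagonal, and zeros elsewhere. If $FE=I$, the reconstruction error is $x-F\tilde y=FD^ru$, so one wants $\|FD^r\|_{2\to2}$ to be small.

Throughout, singular values $\sigma_1\ge\sigma_2\ge\cdots$ are listed in decreasing order. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide absolute constants unless a dependence is indicated.

### A. Sobolev self-dual frames

For a given frame, the best choice of $F$ is the Sobolev dual of Blum et al. [2]. Krahmer, Saab and Ward [1] also optimized the frame. Their *Sobolev self-dual frame* has as columns the left singular vectors of $D^r$ for the $d$ smallest singular values. Its Sobolev dual is $F=E^*$, and
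$$\|FD^r\|_{2\to2}=1/\sigma_d(D^{-r}).\tag{1}$$
Using the schemes of [3], [4] and letting $r$ grow with $N/d$, they obtained root-exponential accuracy. Exponential accuracy was later reached with other quantizers and duals [6].

The quantity (1) is estimated in [1], following [5], by
$$\sigma_{\min(d+2r,N)}(D^{-1})^r\le\sigma_d(D^{-r})\le\sigma_{\max(d-2r,1)}(D^{-1})^r .$$
This is adequate when $d\gg r$. When $d=O(r)$ and $r\ll N$, the two sides differ by a factor at least exponential in $r$, which is the scale of the final error. Later work on $D^r$ has concerned its singular vectors [7]. We therefore ask for the true size of (1) at large order.

### B. Singular values of iterated integration

Let $Vf(x)=\int_0^xf$ on $L^2(0,1)$. For fixed $r$ and $d$, convergence of the kernels gives $N^{-r}\sigma_d(D^{-r})\to\sigma_d(V^r)$. The numbers $\sigma_j(V^r)$ are also Kolmogorov widths of a Sobolev class, and their squares are the Karhunen–Loève eigenvalues of $(r-1)$-times integrated Brownian motion.

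Two edges of this array are understood. For fixed $r$ and $j\to\infty$, one has $\sigma_j(V^r)\sim(\pi(j-\frac12))^{-r}$; see [8], [9]. For $r\to\infty$, one has $\sigma_1(V^r)\sim1/(2\,r!)$; see [10], [11], [12], and [13] for clamped boundary conditions. We know of no earlier sharp estimate when $j$ and $r$ grow proportionally.

### C. A formula for all orders and indices

Let $\theta(q)=\sum_{n\in\mathbb Z}q^{n^2}$, and set
$$S(r,j)=\Big(\frac er\Big)^r\max_{0<q<1}\frac{q^{\,j-1/2}}{\theta(q)^{2r}},\qquad \mathcal N(r,j)=\#\{m\in\mathbb Z^{2r}:\|m\|_2^2<j\}.$$
In this note we prove that, for all integers $r,j\ge1$,
$$\sigma_j(V^r)\asymp S(r,j)\asymp\frac1{r!\,\mathcal N(r,j)}.\tag{2}$$
For $j=O(r)$, the ratio $\sigma_j(V^r)/S(r,j)$ is $1+O(1/j)$. Up to constants, the two known edges are the cases where the ball contains only the origin and where its lattice points are counted by its volume.

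For the matrix $D^r$ our result is less precise. We find the $r$-th root of (1) up to a factor $1+o(1)$, provided $r\to\infty$ and $r+d=o(N)$. For $d=O(\sqrt N)$, this suffices to find the exact exponent in the stability-based error guarantee of [1], and to show that no other frame with vectors of norm at most one improves it.

*Remark 1.* The proof draws on several classical ideas. We treat $V^r$ as a Hankel operator in the sense of Adamjan, Arov and Krein [14], and we locate its singular values by Trefethen's near-circularity principle [15]. Our phase function is modelled on the elliptic solution of the "1/9" problem by Gonchar and Rakhmanov [16]; see Magnus [17] for the Hankel viewpoint on that problem. We build the approximant as a quotient of solutions of a second-order differential equation, a device that goes back to Nevanlinna [18]. Counting lattice points through the theta function follows Mazo and Odlyzko [20].

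### D. Organization of the paper

Section II collects the tools. Section III proves (2). Section IV passes to the difference matrix and to quantization. Section V compares the formulas with known values.

## II. Preliminaries

### A. Elliptic integrals and the theta function

We use standard facts from [22, Chs. 19, 20, 22]. Let $k=\sin\vartheta$ and $k'=\cos\vartheta$ with $0<\vartheta<\pi/2$. Write $\mathbf K,\mathbf E$ for the complete elliptic integrals of modulus $k$, and $\mathbf K',\mathbf E'$ for those of modulus $k'$. Then
$$\int_0^\vartheta\frac{(1,\ \cos2t,\ k^2-\sin^2t)}{\sqrt{k^2-\sin^2t}}\,dt=(\mathbf K,\ 2\mathbf E-\mathbf K,\ \mathbf E-k'^2\mathbf K),\tag{3}$$
and Legendre's relation reads $\mathbf E\mathbf K'+\mathbf E'\mathbf K-\mathbf K\mathbf K'=\pi/2$. With $q=e^{-\pi\mathbf K'/\mathbf K}$, put
$$\Lambda=\frac{2\mathbf K}\pi=\theta(q)^2,\qquad \alpha(k)=\frac\Lambda\pi(\mathbf E-k'^2\mathbf K),\qquad h(k)=\Lambda(\mathbf E'-k^2\mathbf K').$$
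We will use
$$\mathbf K\ge\log\frac4{k'},\qquad 1\le\Lambda\lesssim\log\frac2{k'},\qquad k'\Lambda\le1,\qquad \mathbf E-k'^2\mathbf K=1+O(k'),\qquad 0\le h(k)\lesssim k'.$$
In particular $\Lambda^2\lesssim1/k'$. Also, $\alpha(k)\asymp k^2$ for $k\le1/\sqrt2$.

For $\alpha\ge0$ define
$$w(\alpha)=\sup_{0<q<1}\{1+\alpha\log q-2\log\theta(q)\},$$
so that $S(r,j)=r^{-r}\exp\big(r\,w((j-\frac12)/r)\big)$. The function $\log\theta$ is strictly convex in $\log q$. For $\alpha>0$, the supremum is therefore attained where $\alpha=2q\theta'(q)/\theta(q)\asymp q/(1-q)$. The formulas
$$\frac{d\mathbf K}{dk}=\frac{\mathbf E-k'^2\mathbf K}{kk'^2},\qquad\frac{d\log q}{dk}=\frac{\pi^2}{2kk'^2\mathbf K^2}$$
show that this condition is $\alpha=\alpha(k)$. By Legendre's relation,
$$w(\alpha(k))=h(k)-\log\Lambda,\qquad |w'(\alpha)|=|\log q|\lesssim1+\log^+(1/\alpha).\tag{4}$$
Thus $w$ is uniformly continuous on $[0,\infty)$, with $w(0)=1$. Finally, Jacobi's identity $\theta(e^{-t})^2=(\pi/t)\,\theta(e^{-\pi^2/t})^2$ gives
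$$w(\alpha)=-\log(\pi\alpha)+O(e^{-\pi^2\alpha}),\qquad\alpha\ge1.\tag{5}$$
For the upper bound in (5), drop the last theta factor. For the lower bound, take $t=1/\alpha$.

### B. Near-circular approximation

Let $\Pi=\{\operatorname{Re}\zeta\ge0\}\setminus\{0\}$.

**Lemma 2.** *Let $r\ge2$, $T>0$, and $\varphi(\zeta)=e^{T\zeta}\zeta^{-r}$. Suppose that $\varphi=\psi+g$, where $\psi$ and $g$ are meromorphic on $\Pi$ and satisfy the following conditions.*

*(i) $\psi$ is bounded near $0$, and $g$ is bounded near $\infty$.*

*(ii) $g$ has at most $n$ poles, counted with multiplicity, and none lies on the imaginary axis.*

*(iii) $\psi$ is continuous and nonzero on $i\mathbb R\cup\{\infty\}$, and its argument increases by $2\pi(2n+1)$ as the axis is traversed upwards.*

*Then $\inf_{i\mathbb R}|\psi|\le T^r\sigma_{n+1}(V^r)\le\sup_{i\mathbb R}|\psi|$.*

*Proof:* Consider the bilinear form on $L^2(0,\infty)$ given by
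$$\mathfrak b(f_1,f_2)=\iint\frac{(T-x-y)_+^{r-1}}{(r-1)!}f_1(x)f_2(y)\,dx\,dy .$$
Reflection and rescaling show that its nonzero singular values are $T^r\sigma_j(V^r)$. Let $f_1,f_2\in C_c^\infty(0,\infty)$ have Laplace transforms $\hat f_1,\hat f_2$. Laplace inversion gives $\mathfrak b=\frac1{2\pi i}\int\varphi\hat f_1\hat f_2\,d\zeta$, taken along the imaginary axis indented to the right of $0$. We close the contour to the right in the term containing $g$, and then shrink the indentation. This yields
$$\mathfrak b(f_1,f_2)=\frac1{2\pi}\int_{\mathbb R}(\psi\hat f_1\hat f_2)(iy)\,dy-\sum\operatorname{Res}(g\hat f_1\hat f_2).$$
The identity extends to $L^2$ by density. The residues vanish when $\hat f_1$ vanishes at the poles of $g$, with multiplicity, which is at most $n$ linear conditions. Plancherel's theorem and the min-max principle give the upper bound.

By (iii), the Toeplitz operator with symbol $\psi$ on the Hardy space $H^2$ of the right half-plane has index $2n+1$. Its kernel therefore contains an $(n+1)$-dimensional space of functions $\hat f_1$ for which the residues vanish. For these, $\hat f_2:=\overline{\psi\hat f_1}$ is the boundary function of an element of $H^2$, and
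$$\mathfrak b(f_1,f_2)=\|f_2\|^2\ge\inf|\psi|\,\|f_1\|\,\|f_2\|.$$
This gives the lower bound. ■

### C. The Liouville–Green approximation

We use the following form of [19, Ch. 6, Thms. 2.1 and 11.1].

**Theorem 3 (Olver).** *Let $M$ be analytic and nonzero along a horizontal line in the $s$-plane, and let $H'=M$. Suppose that $\operatorname{Re}H$ is nondecreasing as the line is traversed from one of its ends, and that*
$$\mathcal V=\int\Big(\frac{|M'|^2}{|M|^3}+\frac{|M''|}{|M|^2}\Big)|ds|<\infty .$$
*Then $Y''=(r/2)^2M^2Y$ has a solution $Y=M^{-1/2}e^{rH/2}(1+\rho)$ with $|\rho|\le e^{2\mathcal V/r}-1$ on the line and $\rho\to0$ at the initial end.*

The error $\rho$ is obtained by iterating a Volterra equation. It is real when $M$ is real on the line. If $M$ depends continuously on parameters and the integrand of $\mathcal V$ is locally dominated, then $Y$ and $Y'$ also depend continuously on them.

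## III. Singular values of powers of the Volterra operator

The plan is to write the approximant $\psi$ of Lemma 2 as $\varphi$ times a quotient of solutions of $Y''=(r/2)^2M^2Y$. We design $M$ so that $|\psi|$ is almost constant on the imaginary axis. Estimates are then needed only along the two coordinate axes.

### A. A phase function

Let $\zeta_0=e^{i\vartheta}$ and $\Gamma=\{e^{it}:|t|\le\vartheta\}$. Let
$$\eta(\zeta)=\sqrt{(\zeta^2-1)^2+4k^2\zeta^2}$$
be the branch that is analytic off $\Gamma\cup(-\Gamma)$ and has $\eta(0)=1$. It is positive on the imaginary axis and on $(0,1)$, negative on $(1,\infty)$, and $\eta\sim-\zeta^2$ at infinity. Define
$$M_0(\zeta)=\Lambda\int_{\zeta_0}^\zeta\frac{b-z^2}{\eta(z)}\,dz,\qquad b=\frac{2\mathbf E}{\mathbf K}-1,$$
$$M_1(\zeta)=-\eta(\zeta)\,(Z+2k'Z^2),\qquad Z=\frac\zeta{1+2k'\zeta+\zeta^2}.$$
For $c\ge0$, put $M=M_0+cM_1$. The term $cM_1$ is needed only for indices $j\gtrsim r\log r$, where it keeps $\zeta_0$ from coming too close to the imaginary axis.

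On the closed first quadrant with $0$ and $\Gamma$ removed, set
$$H(\zeta)=\int_{\zeta_0}^\zeta M(z)\,\frac{dz}z .$$
Primes on $M$, $M_0$ and $M_1$ denote derivatives with respect to $\log\zeta$.

**Lemma 4.** *The functions $M$ and $H$ change sign across $\Gamma$ and have the following properties.*

*(i) $M/\eta$ is analytic on the closed right half-plane, has negative real part there, and is real on the real axis. Moreover $M(0)=-1$, and $M=(\Lambda+c)\zeta-1+O_{k,c}(1/\zeta)$ at infinity.*

*(ii) $\operatorname{Im}H=\pi a$ on $(0,1)$ and $\operatorname{Im}H=-\pi a$ on $(1,\infty)$, where $a=a(k,c)$ is continuous and*
$$a=\alpha(k)+\frac c\pi\big(1+O(k')\big).$$

*(iii) For $y>0$, we have $\operatorname{Re}M(iy)<0$ and $\operatorname{Re}H(iy)=-\log y-h(k)+O(ck')$.*

*(iv) On the positive imaginary axis, $\mathcal V\lesssim1+\frac1{(1+c)k'}$. On the positive real axis, with $M$ replaced by the real-analytic function $|M|$, we have $\mathcal V\lesssim\frac1{k^2}+\frac1{(1+c)k'}$.*

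*Proof:* **Values on the unit circle.** On the outer side of $\Gamma$ we have $\eta=-2\zeta\sqrt{k^2-\sin^2t}$, where $\zeta=e^{it}$. Hence
$$dM_0=-\frac\Lambda2\,\frac{\sin2t+i(b-\cos2t)}{\sqrt{k^2-\sin^2t}}\,dt,\qquad\operatorname{Re}M_0=\Lambda\sqrt{k^2-\sin^2t}.\tag{6}$$
By (3) and the choice of $b$, the integral of $dM_0$ along $\Gamma$ vanishes. So $M_0$ is single-valued off $\Gamma$ in the right half-plane, commutes with conjugation, and changes sign across $\Gamma$. The quotient $M_0/\eta$ is analytic across $\Gamma$ and at its endpoints.

For $\vartheta\le t\le\pi/2$ we have $\eta=-2i\zeta\sqrt{\sin^2t-k^2}$. The same computation, together with (3) for the modulus $k'$, gives
$$\operatorname{Im}M_0=\Lambda\sqrt{\sin^2t-k^2},\qquad\operatorname{Re}M_0(i)=-\tfrac\Lambda2(b\mathbf K'+2\mathbf E'-\mathbf K')=-1.\tag{7}$$
The last equality is Legendre's relation.

**Values on the imaginary axis.** Since $\eta(iy)$ is real, (7) gives
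$$M_0(iy)=-1+iJ(y),\qquad\frac{dJ}{dy}=\frac{\Lambda(b+y^2)}{\eta(iy)},\qquad J(0)=0,\quad J(1)=\Lambda k'.\tag{8}$$
Write $y=e^s$ and $v=\sinh(s)/k'$. Then $\eta(iy)=2k'y\sqrt{1+v^2}$ and $2k'Z=1/(1+iv)$, so
$$M_1(iy)=y\,m(v),\qquad m(v)=\frac{-2+iv(v^2+3)}{(1+v^2)^{3/2}}.\tag{9}$$
Here $1\le|m|\le2$, and the first two derivatives of $m$ are $O((1+|v|)^{-3})$ and $O((1+|v|)^{-4})$.

**Proof of (i).** The function $-M/\eta$ is analytic on the closed right half-plane and vanishes at infinity. On the imaginary axis, its real part is at least $1/\eta(iy)\ge1/(1+y^2)$. By the minimum principle,
$$\operatorname{Re}(-M/\eta)\ge\operatorname{Re}\frac1{1+\zeta}>0 .$$
The values at $0$ and $\infty$ follow from (8) and the definitions. The same argument applied to $M_0$, together with $Z\ge x/(1+x)^2$, gives
$$|M(x)|\ge|\eta(x)|\,\frac{1+x+cx}{(1+x)^2},\qquad x>0.\tag{10}$$

**Proof of (ii).** As $M$ is real on the real axis, (ii) holds with $\pi a=\int_0^\vartheta\operatorname{Re}M(e^{it})\,dt$, taken on the outer side of $\Gamma$. By (3) and (6), $M_0$ contributes $\pi\alpha(k)$. On that side,
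$$M_1=\zeta\sqrt{1-2\xi}\,(1+\xi)=\zeta\,(1+O(\xi^2)),\qquad\xi=\frac{k'}{\cos t+k'}.$$
So $M_1$ contributes $\sin\vartheta+O(k')=1+O(k')$.

**Proof of (iii).** We have $-\operatorname{Re}H(i)=\int_\vartheta^{\pi/2}\operatorname{Im}M(e^{it})\,dt$. By (3) and (7), $M_0$ contributes $h(k)$. On this arc, whose length is $O(k')$, we have $|M_1|\le2$. Finally, (9) gives $\int_0^\infty|\operatorname{Re}M_1(iy)|\,dy/y=4k'$. Together with (8), this proves (iii).

**Proof of (iv).** We first bound $|M(iy)|$ from below. The derivative of $J$ is positive on $[1,\infty)$, and it changes sign at most once, from negative to positive. Thus $J\le\Lambda k'\le1$ on $[0,1]$, $J\ge0$ on $[1,\infty)$, and $J\gtrsim y$ for $y\ge e$. Since $\operatorname{Im}m$ has the sign of $y-1$, we obtain $|M(iy)|\gtrsim1+cy$ for all $y>0$, and $|M(iy)|\gtrsim(1+c)y$ for $y\ge e$.

Now put $s=\log|\zeta|$. We have $M_0'=\Lambda\zeta(b-\zeta^2)/\eta$, with $0\le1-b\le2k^2$ and $0\le1+b\le2/\Lambda$. Also
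$$|\eta|=2|\zeta|\sqrt{\sinh^2s+k^2}\ \text{ on the real axis},\qquad|\eta|=2|\zeta|\sqrt{\sinh^2s+k'^2}\ \text{ on the imaginary axis}.$$
On the real axis, $Z=1/(2\cosh s+2k')$. Differentiating, and using (9) and (10), gives the following bounds.

- For $|s|\ge1$ on either axis,
$$|M|\gtrsim1+(1+c)|\zeta|,\qquad|M'|+|M''|\lesssim(\Lambda+c)|\zeta|.$$
- For $|s|\le1$ on the real axis, with $\varrho=|s|+k$,
$$|M|\gtrsim(1+c)\varrho,\qquad|M'|\lesssim\Lambda+c,\qquad|M''|\lesssim(\Lambda+c)/\varrho.$$
- For $|s|\le1$ on the imaginary axis, with $\varrho=|s|+k'$,
$$|M|\gtrsim1+c,\qquad|M'|\lesssim\Lambda+\frac{1+c}\varrho,\qquad|M''|\lesssim\frac{\Lambda+c}\varrho+\frac{1+c}{\varrho^2}.$$

The three contributions to $\mathcal V$ are, respectively, at most constant multiples of
$$1+\frac{\Lambda^2}{1+c},\qquad\frac{\Lambda^2}{(1+c)k^2},\qquad\frac{\Lambda^2+1/k'}{1+c}.$$
Since $\Lambda^2\lesssim1/k'$, and $\Lambda\lesssim1$ for $k\le1/\sqrt2$, (iv) follows. ■

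### B. Construction of the approximant

Set
$$\varepsilon_1=\frac1r\Big(1+\frac1{(1+c)k'}\Big),\qquad\varepsilon=\varepsilon_1+\frac1{rk^2}.$$

**Proposition 5.** *There is an absolute constant $\varepsilon_0\in(0,1)$ with the following property. For each $r$, there is a continuous real function $\delta(k,c)=O(\varepsilon_1)$ on the set where $\varepsilon\le\varepsilon_0$. If*
$$r\,a(k,c)+\delta(k,c)=j-\tfrac12\tag{11}$$
*for a positive integer $j$, then*
$$\log\sigma_j(V^r)=-r\log\big(r(\Lambda+c)\big)+r\,h(k)+O(\varepsilon+rck').$$

*Proof:* Consider the equation
$$\Big(\zeta\frac d{d\zeta}\Big)^2Y=\frac{r^2}4M^2\,Y.\tag{12}$$
By Lemma 4(i), $M^2$ is analytic on the closed right half-plane, so all solutions are analytic on $\Pi$. In the slit quadrant, put $W_\pm=M^{-1/2}e^{\pm rH/2}$, with $\arg M=0$ on $(1,\infty)$. Passing through $i\infty$ and then down the imaginary axis, where $\operatorname{Re}M<0$, we find $\arg M=\pi$ on $(0,1)$. Hence the continuation of $W_-$ along the real axis, from $(0,1)$ to $(1,\infty)$, is $-iW_+$.

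**Three solutions.** The origin is a regular singular point of (12), with exponents $\pm r/2$. There is therefore a unique solution $Y_0$ with $Y_0\sim W_-$ at $0$. Every solution not proportional to $Y_0$ is asymptotic there to a nonzero multiple of $W_+$.

Infinity is an irregular singular point of rank one. By [19, Ch. 7, §2], there are solutions $Y_+\sim W_+$ and $Y_-\sim W_-$ as $\zeta\to\infty$, uniformly for $0\le\arg\zeta\le\pi/2$. The ratio $|W_-/W_+|$ tends to infinity along the imaginary axis, so $Y_+$ is determined by its behavior at $i\infty$.

Apply Theorem 3 three times: upwards along the imaginary axis, downwards along it, and to the right along the real axis. Lemma 4 gives
$$Y_0=W_-(1+O(\varepsilon_1)),\qquad Y_+=W_+(1+O(\varepsilon_1))\qquad\text{on }i(0,\infty),\tag{13}$$
$$Y_0=-iW_+(1+O(\varepsilon))\qquad\text{on }(1,\infty),\tag{14}$$
and the error term in (14) is real.

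Write $Y_0=AY_++BY_-$. Letting $\zeta\to+\infty$ in (14) and $\zeta\to i\infty$ in (13), we obtain
$$A=-i(1+O(\varepsilon)),\qquad B=1+O(\varepsilon_1).$$
Define $\delta=(\arg B)/\pi$. The Wronskian of $Y_-$ and $Y_+$ with respect to $\log\zeta$ is $r$. Thus $rB$ is the Wronskian of $Y_0$ and $Y_+$, which depends continuously on $(k,c)$.

**Symmetry.** On the positive axis, $Y_0$ takes values in $-ie^{-i\pi ra/2}\mathbb R$. The recessive solution $Y_-$ takes values in $e^{i\pi ra/2}\mathbb R$, because the equation is real. Condition (11) says that $Y_0$ and $BY_-$ take values in the same line. Then so does $AY_+$.

Let $T=r(\Lambda+c)$ and $\varphi=e^{T\zeta}\zeta^{-r}$, and put
$$\psi=\varphi\,\frac{Y_0}{AY_+},\qquad g=-\varphi\,\frac{BY_-}{AY_+}.$$
Then $\varphi=\psi+g$, and both functions are real on the positive axis. By reflection, estimates in the first quadrant carry over to the fourth.

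**Modulus and winding number.** Let $G=(\Lambda+c)\zeta-\log\zeta-H$, so that $\varphi W_-/W_+=e^{rG}$. By Lemma 4(i) and (ii), $G$ has finite limits at $0$ and $\infty$, with
$$\operatorname{Im}G(0)=-\pi a,\qquad\operatorname{Im}G(\infty)=\pi a .$$
Since $B\ne0$, the solution $Y_+$ is not proportional to $Y_0$. It follows that $\psi$ has a finite limit at $0$, and $g$ has a finite limit at $\infty$. Both limits are real and uniform in $\Pi$. As $\varphi\to0$ along the imaginary axis, $\psi$ is continuous on $i\mathbb R\cup\{\infty\}$.

On the positive imaginary axis, (13) and Lemma 4(iii) give
$$\psi=ie^{rG}(1+O(\varepsilon)),\qquad\log|\psi|=r\,h(k)+O(\varepsilon+rck').\tag{15}$$
Along the whole axis, the argument of $\psi$ increases by $4\pi ra+O(\varepsilon)$. By (11), the winding number is exactly $2j-1$ if $\varepsilon_0$ is small enough.

**Poles.** The poles of $g$ are zeros of $Y_+$. There are none on the imaginary axis, near $0$, or near $\infty$. Consider the path that follows a large quarter circle from the real to the imaginary axis, descends the imaginary axis, and returns to the real axis along a small quarter circle.

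On this path, $Y_+/W_+=1+O(\varepsilon_1)$. On the small arc, this holds because the quotient has a limit at $0$, to which (13) applies. The argument of $W_+$ changes along the path by $\pi ra-\pi/2$. By symmetry and the argument principle, $Y_+$ has $ra-\frac12+O(\varepsilon_1)$ zeros in $\Pi$. This number is an integer, so it equals $j-1$.

Lemma 2 with $n=j-1$, combined with (15), completes the proof. ■

### C. The theta function formula

We can now prove the main result.

**Theorem 6.** *For all integers $r,j\ge1$,*
$$\sigma_j(V^r)\asymp S(r,j),$$
*with absolute constants. If $R\ge1$ and $j\le Rr$, then*
$$\sigma_j(V^r)=S(r,j)\big(1+O_R(1/j)\big).$$

*Proof:* **Large $r$ and $j$.** Let $L=3/\varepsilon_0$, and assume that $r$ and $j$ exceed sufficiently large absolute constants. Consider the following path in the $(k,c)$-plane.

1. Keep $c=0$, and increase $k$ from $\sqrt{L/r}$ until $k'=L/r$.
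2. Increase $c$ from $0$ to $\infty$, keeping $k'=L/(r(1+c))$.

Along the path, $\varepsilon\le\varepsilon_0$ and $rck'\le L$. At its start $ra=O(L)$, and at its end $ra\to\infty$. By continuity, (11) holds at some point of the path. With $\alpha_j=(j-\frac12)/r$, we have $|a-\alpha_j|\lesssim\varepsilon_1/r$ at that point.

Suppose the point lies on the first part of the path. Then $a=\alpha(k)$, and Proposition 5 and (4) give
$$\log\frac{\sigma_j(V^r)}{S(r,j)}=O\Big(\varepsilon+\varepsilon_1\log^+\frac rj\Big).\tag{16}$$
If $j\ge r$, this is $O(1)$. If $j\le Rr$, then $k'\gtrsim_R1$ and $k^{-2}\lesssim1+r/j$, so (16) is $O_R(1/j)$.

Suppose instead that the point lies on the second part. There $k'\le L/r$, so $r\,h(k)=O(1)$ and $\pi a=(\Lambda+c)(1+O(1/r))$. Proposition 5 gives
$$\log\sigma_j(V^r)=-r\log(\pi r\alpha_j)+O(1).$$
Moreover, $\pi\Lambda\ge2\log(4r/L)$ implies $\pi^2\alpha_j\ge\log r-O(1)$. By (5), $\log S(r,j)$ satisfies the same estimate. This case cannot occur when $j\le Rr$ and $r$ is large in terms of $R$.

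**Fixed $r$.** The operator $V^r$ is injective. It differs from the periodic $r$-fold antiderivative by an operator whose range consists of polynomials of degree at most $r$. The periodic antiderivative has nonzero singular values $(2\pi|n|)^{-r}$, $n\neq0$. Hence $\sigma_j(V^r)\asymp_rj^{-r}$. By (5), also $S(r,j)\asymp_rj^{-r}$.

**Fixed $j$ and large $r$.** Taking $q=1/r$ for the lower bound, and using $\theta(q)\ge1+2q$ for the upper bound, we find $S(r,j)\asymp_jr^{1-j}/r!$.

The operator $(r-1)!\,V^r$ has the singular values of the kernel $(1-x-y)_+^{r-1}$ on $[0,1]^2$. Restricting this kernel to $[0,\frac12]^2$ changes them by at most $2^{1-r}$. Let $p_m(x)=x^m(1-x)^{r-1-m}$. Since $1-x-y=(1-x)(1-y)-xy$, Taylor's theorem gives, on $[0,\frac12]^2$,
$$\Big|(1-x-y)^{r-1}-\sum_{m<n}(-1)^m\binom{r-1}mp_m(x)p_m(y)\Big|\le\binom{r-1}np_n(x)p_n(y).$$
The functions $r^mp_m(X/r)$, restricted to $X\le r/2$, converge in $L^2(0,\infty)$ to the linearly independent functions $X^me^{-X}$. Consequently, the $n$-term sum has rank $n$ and $n$-th singular value $\gtrsim_nr^{-n}$, while the remainder has norm $O_n(r^{-n-1})$. Taking $n=j-1$ and $n=j$ gives $(r-1)!\,\sigma_j(V^r)\asymp_jr^{-j}$, as required.

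These cases prove the first assertion. They also prove the second, since the pairs with $j\le Rr$ that are not covered by (16) have $j=O_R(1)$. ■

### D. Sums of squares

**Theorem 7.** *For all integers $r,j\ge1$, we have $r!\,\mathcal N(r,j)\,\sigma_j(V^r)\asymp1$, with absolute constants.*

*Proof:* For fixed $r$ we have $\mathcal N(r,j)\asymp_rj^r$, and for fixed $j$ we have $\mathcal N(r,j)\asymp_jr^{j-1}$. By the preceding proof, we may therefore assume that $r$ and $j$ are large.

Let $q$ be the maximizer in the definition of $S(r,j)$. Let $X$ be the sum of the squares of $2r$ independent integers, each equal to $n$ with probability $q^{n^2}/\theta(q)$. Then $\mathbb EX=j-\frac12$, and
$$\mathcal N(r,j)=\frac{\theta(q)^{2r}}{q^{j-1/2}}\,\Sigma,\qquad\Sigma=\sum_{\ell\ge0}q^{\ell+1/2}\,\mathbb P(X=j-1-\ell).$$
By Theorem 6 and Stirling's formula, it suffices to show that $\Sigma\asymp r^{-1/2}$.

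Each summand of $X$ has variance $\asymp q(1-q)^{-2}$ and third absolute central moment $O(q(1-q)^{-3})$. The Berry–Esseen error for $X$ is thus $O((rq)^{-1/2})$. Every interval of length $1/(1-q)$ therefore has probability $O((rq)^{-1/2})$. Summing over such intervals, with geometrically decreasing weights, gives $\Sigma\lesssim r^{-1/2}$.

For the lower bound, first let $q\ge\frac12$. For a large absolute constant $C$, the Berry–Esseen theorem shows that the interval of length $C/(1-q)$ just below the mean has probability $\gtrsim r^{-1/2}$. The weights on this interval are at least $4^{-C}$.

Now let $q\le\frac12$, so that $rq\asymp j$ is large. Each summand takes the value $0$ with probability $\gtrsim1$, and the value $1$ with probability $\gtrsim q$. Hence $|\mathbb Ee^{itX}|\le e^{-c_0rqt^2}$ for $|t|\le\pi$, with an absolute $c_0>0$. Fourier inversion and the normal approximation of the characteristic function [21, Ch. V, Lemma 1] give
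$$\mathbb P(X=j-1)=\frac{1+O(j^{-1/2})}{\sqrt{2\pi\operatorname{Var}X}}\asymp(rq)^{-1/2}.$$
The term $\ell=0$ then yields $\Sigma\gtrsim r^{-1/2}$. ■

## IV. Bounds for Sobolev self-dual frames

### A. From integration to summation

Convergence of kernels for fixed $r$ is not enough for our purpose, so we need a comparison that is uniform in the order. Let $\beta_m$ be the $m$-fold convolution of $\mathbf 1_{[0,1)}$. It is nonnegative, has integral $1$, and its integer translates sum to $1$.

**Lemma 8.** *Let $1\le r<N$, $1\le d\le N$, $0<\tau\le1$, and $W=\lceil2r/\tau\rceil$. There are an absolute constant $C$, and a constant $C_\tau$ depending only on $\tau$, such that*
$$(N-r)^r\sigma_d(V^r)\le2r^2\sigma_d(D^{-r})+C^r,\tag{17}$$
$$\sigma_d(D^{-r})\le Cre^{\tau r}(N+W)^r\sigma_d(V^r)+C_\tau^r.\tag{18}$$

*Proof:* We use the following consequence of the min-max principle. If $\|P_1f\|\le a_1\|P_2P_3f\|+a_2\|f\|$ for all $f$, and $\|P_3\|\le1$, then $\sigma_d(P_1)\le a_1\sigma_d(P_2)+a_2$.

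For (17), extend $f\in L^2(0,N-r)$ by zero. Let $U$ be its $r$-fold integral vanishing on the negative axis, and let $u=(U(n))_{n=1}^N$. Then $(D^ru)_n=(\beta_r*f)(n)$, so $\|D^ru\|_2\le\|f\|$.

Given $x\in(0,N-r)$, interpolate at the $r$ integers nearest to $x$. The $i$-th nearest is at distance at most $i/2$. Each Lagrange basis polynomial is therefore bounded at $x$ by
$$\frac{r!\,2^{1-r}}{(r-1)!\,2^{1-r}}=r .$$
Applying the interpolation formula to the Taylor polynomial of $U$ at $x$ gives
$$|U(x)|\le r\sum_{|n-x|\le r/2}|U(n)|+C^r\|f\|_{L^2(x-r/2,\,x+r/2)} .$$
After enlarging $C$, we obtain $\|U\|_{L^2(0,N-r)}\le2r^2\|u\|_2+C^r\|f\|$. This proves (17).

For (18), extend $v\in\mathbb R^N$ by zero. Let $u$ be its $r$-fold sum on $\mathbb Z$, vanishing for $n\le0$. The spline
$$U(x)=\sum_mu_m\,\beta_{r+1}(x-m+1)$$
is the $r$-fold integral of $\sum_mv_m\mathbf 1_{[m-1,m)}$, a function of norm $\|v\|_2$.

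Fix $1\le n\le N$. Let $p$ be the polynomial of degree less than $r$ that agrees with $u$ at $n-r+1,\dots,n$, and put $P(x)=\sum_mp(m)\beta_{r+1}(x-m+1)$. The sequence $u-p$ has $r$-th difference $v$ and vanishes at $r$ consecutive points. Hence
$$\max_{|x-n|\le W}|U(x)-P(x)|\le C_\tau^r\max_{|m-n|\le W+r+1}|v_m|.\tag{19}$$

Since $\deg p<r$, polynomial reproduction by B-splines gives $P(x)=\int p(x+1-t)\beta_{r+1}(t)\,dt$. It follows that
$$p=\Psi(d/dx)P,\qquad\Psi(z)=e^{-z}\Big(\frac z{1-e^{-z}}\Big)^{r+1}.$$
For $|z|\le\tau$ we have $|\Psi(z)|\le e^{(r+2)\tau}$. So the $m$-th Taylor coefficient of $\Psi$ is at most $e^{(r+2)\tau}\tau^{-m}$ in modulus. V. A. Markov's coefficient inequality gives
$$|P^{(m)}(n)|\le(r/W)^m\max_{|x-n|\le W}|P(x)| .$$
Summing over $m$, and then expanding $P$ in Legendre polynomials, we obtain
$$|u_n|\le2e^{(r+2)\tau}\max_{|x-n|\le W}|P(x)|\le\frac{2re^{(r+2)\tau}}{\sqrt{2W}}\,\|P\|_{L^2(n-W,n+W)} .$$
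Insert (19), square, and sum over $n$. After enlarging $C_\tau$, the result is
$$\|D^{-r}v\|_2\le Cre^{\tau r}\|U\|_{L^2(0,N+W)}+C_\tau^r\|v\|_2 .$$
This proves (18). ■

**Theorem 9.** *Let $E\in\mathbb R^{N\times d}$ be the Sobolev self-dual frame of order $r$, and let $F=E^*$. If $r\to\infty$ and $(r+d)/N\to0$, then*
$$\|FD^r\|_{2\to2}^{1/r}=(1+o(1))\,\frac rN\,e^{-w(d/r)}=(1+o(1))\,\frac{\big(r!\,\mathcal N(r,d)\big)^{1/r}}N .$$

*Proof:* By Theorem 6, the uniform continuity of $w$, and (5),
$$N\sigma_d(V^r)^{1/r}=(1+o(1))\,\frac Nr\,e^{w(d/r)}\gtrsim\frac N{r+d}\to\infty .$$
The additive terms in Lemma 8 are therefore negligible. Take $r$-th roots, let $\tau\to0$, and apply (1) and Theorem 7. ■

### B. The root-exponential exponent

Suppose that for each $r$ we have a $\Sigma\Delta$ scheme of order $r$ that guarantees $\|u\|_\infty\le U_r$ whenever $\|y\|_\infty\le\mu$. The schemes of [3], [4] do so with positive bounds satisfying
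$$U_r^{1/r}/r\to\gamma\in(0,\infty);\tag{20}$$
see [1, Proposition 2]. A frame whose rows have norm at most one maps the ball of radius $\mu$ to admissible inputs. The best error guarantee that the state bound provides is then
$$\mathcal E(N,d)=\inf_{r\ge1}\ \inf_{E,F}\ \sup_{\|u\|_\infty\le U_r}\|FD^ru\|_2,$$
where $E$ ranges over such frames and $F$ over their duals.

**Theorem 10.** *Assume (20). If $N\to\infty$ and $d/\sqrt N\to\kappa\in[0,\infty)$, then*
$$\mathcal E(N,d)=e^{-(\Omega(\kappa)+o(1))\sqrt N},\qquad\Omega(\kappa)=\sup_{t>0}\Big\{\frac2{\sqrt{e\gamma}\;\theta(e^{-t})}-\kappa t\Big\}>0 .$$
*Sobolev self-dual frames with their canonical duals attain this exponent.*

*Proof:* For any admissible pair, $\|E\|_{2\to2}\le\sqrt N$. The identity $I=(FD^r)(D^{-r}E)$ then gives
$$\|FD^r\|_{2\to2}\ge\frac1{\sqrt N\,\sigma_d(D^{-r})}.$$
The self-dual frame is admissible and satisfies (1). Comparing the cube with Euclidean balls, we obtain
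$$-\log\mathcal E(N,d)=\sup_r\Phi_N(r)+O(\log N),\qquad\Phi_N(r)=\log\frac{\sigma_d(D^{-r})}{U_r}.$$

Write $r=\nu\sqrt N$. Since $\|D^{-r}\|_{2\to2}\le\binom{N+r-1}r$, we have
$$\Phi_N(r)\le r\log\frac{C(N+r)}{r^2},$$
with $C$ depending on the sequence $(U_r)$. Thus, for large $N$, the ratio $\Phi_N(r)/\sqrt N$ is negative when $\nu$ is large. Its positive part is uniformly small when $\nu$ is small.

For $\nu$ in a compact subset of $(0,\infty)$, Theorem 9 gives, uniformly,
$$\frac{\Phi_N(r)}{\sqrt N}=\nu\big(w(\kappa/\nu)-\log(\gamma\nu^2)\big)+o(1)=\sup_{t>0}\Big\{\nu\log\frac e{\gamma\nu^2\theta(e^{-t})^2}-\kappa t\Big\}+o(1).$$
Maximizing over $\nu$ for each fixed $t$ gives $\Omega(\kappa)$. This number is positive because $1/\theta(e^{-t})\sim\sqrt{t/\pi}$ as $t\to0$. The extreme values of $\nu$ therefore do not affect the supremum. ■

*Remark 11.* For fixed $d$, the exponent is $\Omega(0)=2/\sqrt{e\gamma}$. The estimate $\|FD^r\|_{2\to2}\le(\pi(d+2r)/N)^r$ of [1], optimized in $r$, gives an exponent smaller by the factor $\sqrt{2\pi e}\approx4.13$. As $\kappa\to\infty$, we have $\Omega(\kappa)\sim1/(\pi e\gamma\kappa)$, which corresponds to an error $e^{-N/(\pi e\gamma d)}$. The theta function thus describes the passage from root-exponential to exponential decay in $N/d$. Theorem 10 concerns guarantees based on the state bound. It is not a lower bound on the error that a particular quantizer actually makes.

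## V. Numerical illustration

The constants in Theorems 6 and 7 were not tracked, so we compare the formulas with classical values. One has $\sigma_j(V)=1/(\pi(j-\frac12))$. Also $\sigma_j(V^2)=\omega_j^{-2}$, where $\omega_j$ is the $j$-th positive root of $\cos\omega\cosh\omega=-1$.

| $r$ | $j$ | $\sigma_j(V^r)$ | $S(r,j)$ | $\mathcal N(r,j)$ | $r!\,\mathcal N(r,j)\,\sigma_j(V^r)$ |
|---|---|---|---|---|---|
| 1 | 1 | 0.637 | 0.623 | 1 | 0.64 |
| 1 | 2 | 0.212 | 0.212 | 5 | 1.06 |
| 2 | 1 | 0.284 | 0.289 | 1 | 0.57 |
| 2 | 2 | 0.0454 | 0.0448 | 9 | 0.82 |
| 2 | 3 | 0.0162 | 0.0162 | 33 | 1.07 |

In these cases the theta formula is within three percent of the true value.
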